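# Sharp Limits on Identifying Bike-Sharing Demand from Docking Stations under Logit Choice

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the locational demand model of Xu, Yan, Goh and Jaillet, riders appear at unobserved locations and choose bikes by walking distance. We study how much a docked system can reveal about these locations under multinomial logit choice with Euclidean distance. The data determine $N$ booking rates, one for each stocked station in each observed bike pattern. Suppose that the logit parameters are known, that patterns stock more than three stations on average, and that one pattern stocks five stations not on a common line or circle. If $3L<N$, then almost every demand with $L$ unknown locations is identified among demands with at most $L$ locations. If $3L>N$, almost none is. We prove similar bounds when each location has its own unknown logit parameters.

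For arbitrary demand on a square, with known logit parameters, we determine the best Wasserstein resolution of $M$ single-bike stations observed in all patterns. It is $\Theta((M2^M)^{-1/2})$, attained by layouts whose stations lie far outside the square. Estimation is much harder: for every layout, the worst-case Wasserstein error after $T$ expected arrivals is $\Omega(1/(\sqrt M\log T))$.

*Key words:* bike-sharing, mixed logit, identifiability, Ax–Schanuel theorem, Wasserstein distance.

## 1. Introduction

A bike-sharing operator records where bikes are booked, but would like to know where riders start walking. Xu et al. (2023) model this problem with Poisson arrivals at $L$ latent locations and a choice model driven by distance. Their Theorem 1 identifies the weights of *known* locations whenever the vectors of choice probabilities span $\mathbb R^L$.

This leaves three questions open. First, their location-discovery algorithm estimates coordinates as well as weights, and their Appendix B.2 also estimates choice parameters. The spanning condition covers neither task. Their explicit result on unknown choice parameters, Proposition EC.2, treats one given location with a known intercept. Second, they expect multinomial logit (MNL) choice to identify demand better than distance ranking, but do not quantify the difference. Third, their consistency results come without rates.

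We address these questions for docked systems with MNL choice and Euclidean distance. Let $N$ count the pairs consisting of an observed pattern and a station stocked in it.

1. **The number of identifiable locations (Theorem 1).** With unknown coordinates, generic identification holds for $3L<N$ and fails for $3L>N$. With an unknown walking sensitivity at each location, the factor 3 becomes 4. With unknown intercepts as well, it holds for $5L\le N-2M$ and fails for $5L>N$, where $M$ is the number of stations. The positive statements hold for *every* layout and pattern collection satisfying two explicit conditions (Assumption 1).

2. **The best resolution (Theorem 2).** With known choice parameters and all patterns of $M$ single-bike stations, no layout determines arbitrary demand on a square to better than order $(M2^M)^{-1/2}$ in Wasserstein distance. We construct layouts of distant stations that attain this order.

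3. **The cost in data (Theorem 3).** For every layout, two demands with $L$ locations each and disjoint supports cannot be reliably distinguished before order $4^L$ arrivals. This holds for all station capacities and under adaptive rebalancing.

Section 2 reviews related work and Section 3 fixes the model. Sections 4 and 5 treat identification and estimation, and Section 6 concludes. Proofs are in Appendix A.

## 2. Literature Review

The closest work is Xu et al. (2023). Our comparisons and numbering refer to their May 2023 version.

Grün and Leisch (2008) give identifiability conditions for finite mixtures of logit regressions. Fox et al. (2012) identify random coefficients from continuously varying covariates, which fixed stations do not supply. For finitely many menus, Chierichetti et al. (2018), Tang (2020) and Zhang et al. (2022) study mixtures of two MNL models. Zhao et al. (2016) obtain generic identifiability for many Plackett–Luce components, but from complete rankings. We observe only single choices and allow exponentially many components. Moreover, our utility vectors lie on a manifold of dimension at most four, so results about generic utility vectors do not apply to them.

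Theorem 1 follows the tangent-space approach to secant varieties, which goes back to Terracini. The final step of its proof adapts the contact-locus criterion of Chiantini and Ciliberto (2002) and Chiantini and Ottaviani (2012). Massarenti and Mella (2022) derive identifiability of $L$ components on a projective variety from nondefectivity at $L+1$ components, a dimension bound and a nondegenerate Gauss map. Our model is not algebraic, and its nondefectivity has to be proved. We use its transcendence, through the theorem of Ax (1971), to exclude both defectivity and degenerate contact.

Theorem 2 combines alternating sums in the style of Block and Marschak (1960), polynomial limits of exponentials (de Boor and Ron 1990), and Jackson smoothing. Bounding Wasserstein distance through moments is familiar; see Kong and Valiant (2017). Theorem 3 uses standard moment matching, as in Heinrich and Kahn (2018) and Wu and Yang (2020). Its new ingredient is a bound that is uniform over layouts and inventories.

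## 3. Model and Preliminaries

**Generative Process.** Stations occupy distinct points $s_1,\dots,s_M\in\mathbb R^2$. A *pattern* is a nonzero vector $b\in\mathbb Z_{\ge0}^M$ of bike counts. For a rider at $x$ with intercept $\alpha$ and walking sensitivity $\beta>0$, put
$$d_j=\|x-s_j\|,\qquad z_j=\alpha-\beta d_j,\qquad v_j=e^{z_j}.$$
She books at station $j$ with probability $b_jv_j/(1+b\cdot v)$ and leaves with the remaining probability. This is model (1) of Xu et al. (2023), with bikes grouped by station.

The rider's *type* $\theta$ lists her $q$ unknown parameters:
$$\theta=x\ \ (q=2),\qquad \theta=(x,\beta)\ \ (q=3),\qquad \theta=(x,\beta,\alpha)\ \ (q=4).$$
Parameters not listed are known and common to all riders. A *demand* is a finite nonzero positive measure $\mu$ on types, giving Poisson arrival rates. An *$L$-type demand* is $\sum_{l=1}^L\lambda_l\delta_{\theta_l}$ with distinct types and all $\lambda_l>0$.

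**Data and Observations.** The operator observes $K$ distinct patterns $b^1,\dots,b^K$, each for a positive fraction of time. Let $N$ be the number of pairs $(k,j)$ with $b^k_j>0$. Define three maps into $\mathbb R^N$ by
$$\varphi_{k,j}(v)=\frac{b_j^kv_j}{1+b^k\cdot v},\qquad p(\theta)=\varphi(v(\theta)),\qquad \Phi(\mu)=\int p\,d\mu .$$
While pattern $k$ is present, station $j$ receives bookings at rate $\Phi_{k,j}(\mu)$. Two demands are therefore observationally equivalent exactly when they have the same *booking rates* $\Phi$.

The *full single-bike design* consists of all nonzero patterns in $\{0,1\}^M$. It has $K=2^M-1$ and $N=M2^{M-1}$. We write $\bar\mu$ for $\mu$ normalized to mass one, and $W_1\le W_2$ for the Wasserstein distances.

## 4. Limits of Identification

### 4.1. Finitely Many Unknown Locations

Call an $L$-type demand *identified* if no other demand with at most $L$ types has the same booking rates. Competing locations may lie anywhere in the plane. "Almost every" refers to Lebesgue measure on rates and types.

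**Assumption 1.** *We have $N>(q+1)K$, and some pattern stocks five stations that do not lie on a common line or circle.*

The first condition says that patterns stock more than $q+1$ stations on average.

**Theorem 1 (Identification Threshold).**

*(a) Let $q\in\{2,3,4\}$. For any layout and patterns, if $(q+1)L>N$, then almost every $L$-type demand shares its booking rates with a continuum of other $L$-type demands.*

*(b) Let $q\in\{2,3\}$. Under Assumption 1, if $(q+1)L<N$, then almost every $L$-type demand is identified.*

*(c) Let $q=4$. Under Assumption 1, if $5L\le N-2M$, then almost every $L$-type demand is identified.*

Part (a) is a parameter count. Part (b) shows that one equation beyond this count gives global uniqueness. The layout need not be generic, so regular grids of stations are covered.

Part (c) treats the full MNL specification of Xu et al. (2023), with every parameter unknown. Some slack is necessary there. With a single pattern, $N$ can equal $M$, yet a change in a type's intercept can always be offset by a change in its arrival rate.

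**Example 1.** Take the full single-bike design on seven stations, five of which are not on a common line or circle. Then $N=448$ and $K=127$. With known choice parameters, almost every demand with up to 149 unknown locations is identified, and almost none with 150 or more. With ten such stations and $q=4$, generic identification holds for $L\le1020$ and fails for $L\ge1025$.

### 4.2. Arbitrary Demand

We now drop the finite support and the genericity of demand. From here on $q=2$ and demands are supported in $\mathcal P=[0,1]^2$. Define the *resolution* of a layout $s$ as
$$\Delta(s)=\sup\{W_2(\bar\mu,\bar\nu):\Phi(\mu)=\Phi(\nu)\}.$$
An *$n$-grid* is a set $X\times Y\subset\mathcal P$ with $|X|,|Y|\le n$. Its spacing may be irregular.

**Theorem 2 (Optimal Resolution).** *Consider the full single-bike design, so that $N=M2^{M-1}$.*

*(a) For every layout, there are two demands on a common $\lceil\sqrt{N+2}\rceil$-grid with equal total rates, equal booking rates, and $W_1(\bar\mu,\bar\nu)\ge(N+2)^{-1/2}$.*

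*(b) There are absolute constants $c,C>0$ such that, for $M\ge M_0(\beta)$, every layout in some nonempty open subset of $(\mathbb R^2)^M$ has the following properties:*

1. *$\Delta(s)\le C/\sqrt N$;*
2. *any two different demands, each supported on some $c\sqrt N$-grid, have different booking rates.*

*In particular, $\inf_s\Delta(s)=\Theta((M2^M)^{-1/2})$.*

The layouts in (b) place stations far from $\mathcal P$. They show that (a) cannot be improved beyond a constant factor, and they are not intended for practical use.

For comparison, $M$ stations in the plane generate only polynomially many distance rankings (Skala 2009), and riders with the same ranking are indistinguishable under ranking-based choice. The best resolution is thus at best polynomially small under distance ranking, and exponentially small under MNL choice.

**Corollary 1.** *Let $M^*(L)$ be the least $M$ for which some layout, under the full single-bike design, distinguishes all demands with at most $L$ locations in $\mathcal P$. For all sufficiently large $L$,*
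$$\log_2L-\log_2\log_2L\le M^*(L)\le2\log_2L .$$

## 5. Limits of Estimation

Let riders arrive at a known total rate of one during $[0,T]$. We allow any number of bikes and patterns. The current pattern may be any function of time, earlier bookings, and outside randomness independent of the riders. This includes adaptive rebalancing. It excludes information about a rider's origin carried by her trip duration or destination, which the likelihood of Xu et al. (2023) does not use either.

**Theorem 3 (Estimation Lower Bound).** *Fix any layout of $M$ stations and any such rule for patterns. Put $h=1/\lceil\max\{\sqrt{M+1},\beta\}\rceil$. For each $L\ge1$ there are probability measures $\mu,\nu$ on $\mathcal P$, with $L$ locations each and disjoint supports, such that $W_1(\mu,\nu)\ge h/(32L)$ and the laws of the data differ by at most $8T4^{-L}$ in total variation. Consequently, for $T\ge1$, every estimator satisfies*
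$$\sup_\mu\ \mathbb E_\mu W_1(\hat\mu,\mu)\ \ge\ \frac{h}{128\lceil\log_4(16T)\rceil}.$$

For fixed $\beta$, the bound has order $1/(\sqrt M\log T)$. Attaining the resolution of Theorem 2 uniformly over demands therefore requires a horizon that is doubly exponential in $M$.

## 6. Concluding Remarks

Under MNL choice, logarithmically many stations can identify $L$ unknown rider locations. Recovering those locations can still take exponentially many arrivals. Identifiability alone is therefore weak evidence that a fine map of estimated demand is accurate.

We have not settled the boundary case $(q+1)L=N$, the exact threshold for $q=4$, the leading constant of $M^*(L)$, or the tightness of Theorem 3. We also do not know whether Theorem 2(b) holds with all stations inside the service region.

## Appendix A: Proofs of Technical Results

### A.1. Proof of Theorem 1

Let $\Theta$ be the set of types whose location is not a station. It is open and connected, and $p$ is real-analytic on it. We repeatedly use the fact that a nonzero analytic function on a connected open set vanishes only on a null set.

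**Part (a).** Regard $\Phi$ as an analytic map on $(0,\infty)^L\times\Theta^L$. Its rank is constant, and at most $N$, on an open set of full measure. By the constant rank theorem, its fibers there are manifolds of dimension at least $(q+1)L-N\ge1$. Near a point with distinct types, different parameters give different demands. ∎

For the other parts we use two published results.

> **Ax's theorem** (Ax 1971, Theorem 3, specialized to analytic functions). Let $y_1,\dots,y_m$ be real-analytic on a connected open subset of a Euclidean space, with no nontrivial rational linear combination constant. Then the transcendence degree of $y_1,\dots,y_m,e^{y_1},\dots,e^{y_m}$ over $\mathbb R$ is at least $m$ plus the maximal rank of the Jacobian of $y$.

> **Rado's theorem** (Rado 1942). A finite family of finite sets of vectors has a linearly independent system of representatives if, for every $i$, any $i$ of the sets together span dimension at least $i$.

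We also use a standard fact. If analytic functions on a connected manifold map a nonempty open subset into a semialgebraic set of dimension $t$, then their transcendence degree is at most $t$.

Until the proof of part (c), the hypotheses of part (b) are in force. In particular $M\ge5$. For $I\subset\{1,\dots,M\}$ with $|I|=q$, let $J_I(\theta)$ be the corresponding minor of the Jacobian of $z(\theta)$.

**Lemma EC.1.** *The functions $J_I$ are linearly independent over $\mathbb R$. The functions $v_1,\dots,v_M$ are algebraically independent over $\mathbb F=\mathbb R(\theta,d_1,\dots,d_M)$.*

*Proof.* We have $J_I=\pm\beta^2P_I/\prod_{j\in I}d_j$. Here $P_I$ is the determinant whose rows, for $j\in I$, are $x-s_j$ when $q=2$ and $(x-s_j,\|x-s_j\|^2)$ when $q=3$. It vanishes only if $x$ lies on the line through the two stations, or on the line or circle through the three. So $P_I$ is a nonzero polynomial.

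The $d_j^2$ are nonproportional irreducible real polynomials, so no nonempty product of distinct ones is a square in $\mathbb R(\theta)$. The products $\prod_{j\in I}d_j$, over all subsets $I$, are therefore linearly independent over $\mathbb R(\theta)$. This proves the first claim.

By the Cauchy–Binet formula, it follows that
$$\det\frac{\partial(a_1\cdot z,\dots,a_q\cdot z)}{\partial\theta}\not\equiv0\quad\text{for all linearly independent }a_1,\dots,a_q\in\mathbb Q^M. \tag{EC.1}$$
Thus Ax's theorem applies to $z$, and $(z,v)$ has transcendence degree at least $M+q$. The field $\mathbb F$ contains $z$ and has transcendence degree $q$. The second claim follows. ∎

Clearing denominators and comparing coefficients of monomials in $v$ gives a useful consequence. For vector-valued rational functions $R_I$,
$$\sum_IJ_I(\theta)R_I(v(\theta))\equiv0\quad\Longrightarrow\quad R_I=0\text{ for all }I. \tag{EC.2}$$

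Call $\theta$ *ordinary* if none of the countably many determinants in (EC.1) vanishes at $\theta$. Almost every type is ordinary.

**Lemma EC.2.** *Let $\Gamma\subset\Theta$ be an analytically embedded open ball of dimension $e\ge1$ through an ordinary point. Then $v|_\Gamma$ has transcendence degree at least $M-q+e$.*

*Proof.* Let $r$ be the dimension of $\{a\in\mathbb Q^M:a\cdot z\text{ is constant on }\Gamma\}$. The gradients of these functions annihilate the tangent space of $\Gamma$. At the ordinary point, this forces $r<q$, and the gradients belonging to a basis are independent.

Near that point, $\Gamma$ therefore lies in a semialgebraic manifold of dimension $q-r$. Since $z$ is a semialgebraic map, $z|_\Gamma$ has transcendence degree at most $q-r$.

Choose $M-r$ coordinates of $z|_\Gamma$ that are rationally independent modulo constants. The other coordinates are affine combinations of these, so the chosen ones have Jacobian rank $e$. By Ax's theorem, $(z,v)|_\Gamma$ has transcendence degree at least $M-r+e$. Subtracting $q-r$ proves the lemma. ∎

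Define two subspaces of $\mathbb R^N$:
$$U(\theta)=\operatorname{span}\{p,\partial_1p,\dots,\partial_qp\},\qquad \mathcal T(v)=\operatorname{span}\{\varphi,\partial_1\varphi,\dots,\partial_M\varphi\}.$$
Derivatives of $p$ are in $\theta$, and derivatives of $\varphi$ are in $v$. For vectors $v\in\mathbb R^M$, "generic" means outside a proper algebraic subset.

**Lemma EC.3.** *There are $\theta_1,\dots,\theta_{L-1}\in\Theta$ such that $\sum_{l<L}U(\theta_l)$ has dimension $(q+1)(L-1)$, and the quotient map $\pi$ by this sum satisfies*
$$\dim\pi U(\theta)=q+1,\qquad \dim\pi\mathcal T(v(\theta))\ge q+2\qquad\text{for almost every }\theta .$$

*Proof. Step 1: unconstrained logit weights.* Let $\tau(n)$ be the dimension of $\mathcal T(v^1)+\dots+\mathcal T(v^n)$ for generic $v^1,\dots,v^n$. Dimension is submodular, so $\tau$ is concave, with $\tau(0)=0$.

We claim that $\tau(K)=N$. The hyperplanes $H_k=\{v:1+b^k\cdot v=0\}$ are distinct. Choose $u^k\in H_k$ lying on no other one. The map $\psi_k=(1+b^k\cdot v)\varphi$ is regular near $u^k$. Off $H_k$, its value and first derivatives span $\mathcal T(v)$. On $H_k$, it equals $(b_j^kv_j)_j$ in the coordinate block of pattern $k$ and vanishes in all other blocks.

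The vector $u^k$ and the directions of $H_k$ span $\mathbb R^M$. Hence the span of the value and derivatives of $\psi_k$ at $u^k$ contains all of block $k$. These $K$ spans sum to $\mathbb R^N$, and they still do after a small perturbation of the points $u^k$. This proves the claim.

By concavity, $N>(q+1)K$ and $N>(q+1)L$,
$$\tau(n)\ge(q+1)n+1\qquad(1\le n\le L). \tag{EC.3}$$

*Step 2: selecting derivatives.* Take generic $v^1,\dots,v^L$ and let $E=\operatorname{span}\{\varphi(v^l)\}_l$. By Step 1, the image of $\varphi$ lies in no proper subspace. Adding a generic $\varphi(v)$ therefore enlarges any proper subspace. Thus $\dim E=L$, and the sum of $E$ with any $n\ge1$ of the spaces $\mathcal T(v^l)$ has dimension
$$\min\{N,\tau(n)+L-n\}\ge L+qn+1 .$$

Apply Rado's theorem in $\mathbb R^N/E$ to the sets $\{\partial_j\varphi(v^l)\}_j$, taking $q$ copies for each $l<L$ and $q+1$ copies for $l=L$. With $\omega_I(v)=\varphi\wedge\bigwedge_{j\in I}v_j\partial_j\varphi$, we obtain index sets $I_1,\dots,I_L$ of sizes $q,\dots,q,q+1$ such that
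$$\omega_{I_1}(v^1)\wedge\dots\wedge\omega_{I_L}(v^L)\ne0 .$$

*Step 3: returning to rider types.* The chain rule gives
$$\omega(\theta):=p\wedge\partial_1p\wedge\dots\wedge\partial_qp=\sum_{|I|=q}J_I(\theta)\,\omega_I(v(\theta)).$$
By (EC.2), we can replace the first factor above by some $\omega(\theta_1)$ and keep the product nonzero. Doing this successively for $l=1,\dots,L-1$ gives $\eta=\omega(\theta_1)\wedge\dots\wedge\omega(\theta_{L-1})$ with $\eta\wedge\omega_{I_L}(v)\not\equiv0$.

Lemma EC.1 then shows that $\eta\wedge\omega_{I_L}(v(\theta))\not\equiv0$. Also $\eta\wedge\omega_I\not\equiv0$ for each $q$-subset $I\subset I_L$, so (EC.2) gives $\eta\wedge\omega(\theta)\not\equiv0$. Both functions of $\theta$ are analytic, hence nonzero almost everywhere. ∎

For $\boldsymbol\theta\in\Theta^L$, put $\Pi(\boldsymbol\theta)=\sum_lU(\theta_l)$. Call $\boldsymbol\theta$ *regular* if $\dim\Pi(\boldsymbol\theta)=(q+1)L$ and, for every $l$ and every direction $\xi\in\mathbb R^q$,
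$$\partial_\xi\partial_ap(\theta_l)\in\Pi(\boldsymbol\theta)\text{ for all }a\le q\quad\Longrightarrow\quad\xi=0. \tag{EC.4}$$

**Lemma EC.4.** *The regular tuples form an open set of full measure.*

*Proof.* For fixed $l$, the two conditions together say that the linear map
$$\xi\mapsto\big(\omega(\theta_1)\wedge\dots\wedge\omega(\theta_L)\wedge\partial_\xi\partial_ap(\theta_l)\big)_{a\le q}$$
is injective. This is the nonvanishing of an analytic function of $\boldsymbol\theta$. By symmetry, it suffices to find one tuple that satisfies it for $l=L$.

Take $\theta_1,\dots,\theta_{L-1}$ and $\pi$ from Lemma EC.3, and put $g=\pi p$. Where $\dim\pi U(\theta)=q+1$, consider the Gauss map $\theta\mapsto\pi U(\theta)$ into the Grassmannian. The kernel of its differential is
$$Z(\theta)=\{\xi:\partial_\xi\partial_ag\in\pi U(\theta)\text{ for all }a\}.$$
Suppose that this kernel is never zero. Then it has constant dimension $e\ge1$ on some open set. Choose an ordinary $\theta$ in that set with $\dim\pi\mathcal T(v(\theta))\ge q+2$. Let $\Gamma$ be a small ball in the $e$-dimensional fiber through $\theta$.

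We verify the classical fact that $g(\Gamma)$ lies in a subspace of dimension $e+1$. Choose an analytic basis $h_i$ of the annihilator of $\pi U$ that depends only on the value of the Gauss map. Let $A$ be the common kernel of all $h_i$ and $\partial_ah_i$. In the coordinates given by the constant rank theorem, the $h_i$ do not depend on the fiber coordinates. So $A$ is constant along $\Gamma$.

Differentiating $h_i\cdot g=0$ and $h_i\cdot\partial_\xi g=0$ gives
$$\partial_ah_i\cdot g=0,\qquad \partial_ah_i\cdot\partial_\xi g=-h_i\cdot\partial_a\partial_\xi g .$$
Hence $A=\{cg+\partial_\xi g:c\in\mathbb R,\ \xi\in Z\}$. It contains $g(\Gamma)$ and has dimension $e+1$.

The rational map $v\mapsto\pi\varphi(v)\bmod A$ thus vanishes on $v(\Gamma)$. Its differential at $v(\theta)$ has rank at least $(q+2)-(e+1)$. Locally, $v(\Gamma)$ therefore lies in a semialgebraic manifold of dimension $M-q+e-1$. This contradicts Lemma EC.2. ∎

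**Lemma EC.5.** *For almost every $\theta$, the only type $\theta'$ with $p(\theta')$ proportional to $p(\theta)$ is $\theta$.*

*Proof.* Number the five stations of Assumption 1 as $1,\dots,5$. Proportionality within their pattern gives $\beta'd_j(x')=\beta d_j(x)-c$ for $j\le5$ and some constant $c$. Squaring,
$$2c\beta\,d_j(x)=\beta^2\|x-s_j\|^2-\beta'^2\|x'-s_j\|^2+c^2 .$$
Fix a nonzero $a\in\mathbb R^5$ with $\sum_ja_j(1,s_j,\|s_j\|^2)=0$. Then $c\sum_ja_jd_j(x)=0$. The functions $d_j$ are linearly independent, so $c=0$ for almost every $x$.

The polynomial $s\mapsto\beta^2\|x-s\|^2-\beta'^2\|x'-s\|^2$ then vanishes at five points that are not on a common line or circle. It must be zero, so $\beta'=\beta$ and $x'=x$. ∎

**Part (b).** Let $m=(q+1)L$. Let $\mathcal G$ be the set of parameters $(\boldsymbol\lambda,\boldsymbol\theta)$ with positive rates and regular $\boldsymbol\theta$. On $\mathcal G$, the differential of $\Phi$ has image $\Pi(\boldsymbol\theta)$, so $\Phi$ is an immersion.

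*Step 1: an alternative demand can be chosen analytically.* If zero rates and locations at stations are allowed, every demand with at most $L$ types has a parameter vector in $\mathbb R^m$. Those outside $\mathcal G$ form a null set. Since $\Phi$ is locally Lipschitz, their image has zero $m$-dimensional Hausdorff measure. Since $\Phi$ is an immersion on $\mathcal G$, the preimage of that image in $\mathcal G$ is null. We need therefore consider only alternatives in $\mathcal G$.

Suppose the conclusion fails. By countability there are open balls $B,B'\subset\mathcal G$ such that:

- $\Phi$ embeds $B'$;
- no point of $B'$ is a relabeling of a point of $B$;
- $B\cap\Phi^{-1}(\Phi(B'))$ has positive measure.

Choose a density point belonging to the last set. Near its image, $\Phi(B')$ is the zero set of finitely many analytic functions. Their compositions with $\Phi$ vanish on a set of positive measure, hence on a neighborhood of the point. On a product neighborhood we obtain an analytic map $(\boldsymbol\lambda,\boldsymbol\theta)\mapsto(\boldsymbol\lambda',\boldsymbol\theta')\in B'$ with
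$$\sum_l\lambda_lp(\theta_l)=\sum_l\lambda_l'p(\theta_l'). \tag{EC.5}$$

*Step 2: the alternative types do not depend on the rates.* Differentiating (EC.5) and comparing dimensions gives $\Pi(\boldsymbol\theta)=\Pi(\boldsymbol\theta')$. As $\boldsymbol\lambda$ varies, each $\partial_ap(\theta'_l)$ thus stays in the fixed space $\Pi(\boldsymbol\theta)$. Differentiate with respect to $\lambda_i$ and apply (EC.4) at $\boldsymbol\theta'$. This gives $\partial\theta_l'/\partial\lambda_i=0$.

*Step 3: the types coincide.* Differentiating (EC.5) in the rates now shows that the $p(\theta_l)$ and the $p(\theta'_l)$ span the same $L$-dimensional space $E$. Fix $i$ and write
$$p(\theta_i')=\sum_l\gamma_l(\boldsymbol\theta)\,p(\theta_l)$$
with analytic coefficients. If $\gamma_l\ne0$, differentiation in $\theta_l$ shows that $U(\theta_l)\subset E+U(\theta_i')$. The latter space has dimension at most $L+q$, whereas $E$ and two of the spaces $U(\theta_l)$ span dimension $L+2q$. So only one coefficient is nonzero.

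Choose $\boldsymbol\theta$ so that every $\theta_l$ satisfies Lemma EC.5. Then each $\theta'_i$ equals some $\theta_l$. The $\theta_i'$ are distinct, so they are a permutation of the $\theta_l$. The rates then agree by linear independence. This contradicts the choice of $B$ and $B'$. ∎

**Part (c).** The last three steps use only Lemmas EC.4 and EC.5, and they work for any $q$. We extend Lemmas EC.3–EC.5 to $q=4$, using the following observation.

> $(*)$ If $W\subset\mathbb R^N$ is a subspace with $\dim W>(i-1)M$, then for generic $v$ the functions $t\mapsto w\cdot\varphi(tv)$, $w\in W$, span dimension at least $i$.

Indeed, each block has at most $M$ coordinates. We can therefore choose $w_1,\dots,w_i\in W$ and patterns $k_1,\dots,k_i$ such that $w_a$ is nonzero on block $k_a$ and zero on blocks $k_1,\dots,k_{a-1}$. For generic $v$, the function $w_a\cdot\varphi(tv)$ has a pole at $t=-1/(b^{k_a}\cdot v)$ and has none at the earlier such points. These functions are linearly independent.

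*Lemma EC.3.* Step 1 is unchanged. Put $\dot\varphi=\sum_jv_j\partial_j\varphi$, so that $\partial_\alpha p=\dot\varphi$. By $(*)$ with $i=2$, adding $\varphi(v)$ and $\dot\varphi(v)$ at a generic $v$ raises the dimension of any subspace of codimension greater than $M$ by two.

In Step 2, let $E$ be spanned by all $\varphi(v^l)$ and $\dot\varphi(v^l)$. Then $\dim E=2L$. By (EC.3), the sum of $E$ with $n\ge1$ of the spaces $\mathcal T(v^l)$ has dimension at least
$$\min\{N-M,\ \tau(n)+2(L-n)\}\ge2L+3n+1 .$$
Rado's theorem gives index sets of sizes $3,\dots,3,4$. Include the factor $\dot\varphi$ in each $\omega_I$. Then $\omega(\theta)=\pm\sum_{|I|=3}J_I\omega_I$, with the minors $J_I$ of the case $q=3$. Step 3 now applies at a fixed $\alpha$. Analyticity extends its conclusions to almost every $\theta$.

*Lemma EC.4.* Call $\theta$ ordinary if $(x,\beta)$ is ordinary for $q=3$. Three independent rational vectors $a$ with $\sum_ja_j=0$ give functions $a\cdot z$ that do not involve $\alpha$ and are local coordinates for $(x,\beta)$. Hence $z$ is an immersion at ordinary points.

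For the fiber $\Gamma$, define $r$ as in Lemma EC.2. If $r\le3$, the proof of that lemma applies and yields the same contradiction. If $r\ge4$, three independent relations have $\sum_ja_j=0$, so $(x,\beta)$ is constant on $\Gamma$. Then $e=1$, and $\pi\varphi(tv(\theta))$ stays in the two-dimensional space $A$ for $t$ near one.

The annihilator of $\ker\pi$ has dimension $N-5(L-1)>2M$. By Lemma EC.1, we may choose $\theta$ so that $v(\theta)$ is generic for $(*)$ applied to this annihilator. The case $i=3$ then gives a contradiction.

*Lemma EC.5.* The same proof gives $(x',\beta')=(x,\beta)$, so $v'=\kappa v$ for some $\kappa>0$. Proportionality makes $(1+b^k\cdot v)/(1+\kappa b^k\cdot v)$ independent of $k$. Since $N>M$, there are at least two patterns, and $b^1\cdot v\neq b^2\cdot v$ for almost every $\theta$. Hence $\kappa=1$. ∎

### A.2. Proof of Theorem 2

**Part (a).** The evenly spaced $\lceil\sqrt{N+2}\rceil$-grid on $\mathcal P$ has more than $N+1$ points and spacing at least $(N+2)^{-1/2}$. Some nonzero signed measure on it annihilates the $N$ coordinates of $p$ and the constant function. Its positive and negative parts have equal masses, equal booking rates and disjoint supports. Every coupling of their normalizations moves all mass by at least the spacing. ∎

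**Part (b).** Let $V(s)$ be the span of the coordinates of $p$, viewed as functions on $\mathcal P$. Demands with equal booking rates give equal integrals to every function in $V(s)$. Steps 1 and 2 show that $V(s)$ can approximate a large tensor product space. Steps 3 and 4 deduce the two properties. All convergence below is uniform on $\mathcal P$, for derivatives of each fixed order as well.

*Step 1: exponentials.* For $j\in A\subset\{1,\dots,M\}$, the space $V(s)$ contains
$$G_{A,j}=\sum_{B:\,j\in B\subset A}\frac{(-1)^{|B|-1}v_j}{1+\sum_{i\in B}v_i}=v_j\int_0^\infty e^{-t(1+v_j)}\prod_{i\in A\setminus\{j\}}(1-e^{-tv_i})\,dt .$$
The quotient $G_{A,j}/\prod_{i\in A}v_i$ is analytic at $v=0$, with expansion
$$(|A|-1)!-\frac{|A|!}{2}\Big(v_j+\sum_{i\in A}v_i\Big)+O(\|v\|^2). \tag{EC.6}$$

Fix distinct unit vectors $u_1,\dots,u_M$. Put $s_j=R_ju_j$, where $e^{\alpha-\beta R_j}$ equals $\varepsilon$ for $j<M$ and $\varepsilon^2$ for $j=M$. As $\varepsilon\to0$,
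$$v_j/\varepsilon\to e^{\beta u_j\cdot x}\quad(j<M),\qquad v_M/\varepsilon^2\to e^{\beta u_M\cdot x}.$$
Let $j\in A\subset\{1,\dots,M-1\}$ and $A'=A\cup\{M\}$. By (EC.6),
$$\frac{2\,(G_{A',M}-G_{A',j})}{|A'|!\ \varepsilon^{|A|+3}}\ \longrightarrow\ \exp\Big(\beta\Big(u_M+u_j+\sum_{i\in A}u_i\Big)\cdot x\Big). \tag{EC.7}$$

*Step 2: polynomial factors.* Split $\{1,\dots,M-1\}$ into groups $\mathcal M_1,\mathcal M_2$ of sizes
$$m_1=\lfloor(M-\log_2M)/2\rfloor,\qquad m_2=M-1-m_1 .$$
For small $\delta>0$, take $u_M=(1,0)$ and
$$u_i=(\cos(3^i\delta),\sin(3^i\delta))\ \ (i\in\mathcal M_1),\qquad u_i=(\sin(3^i\delta),\cos(3^i\delta))\ \ (i\in\mathcal M_2).$$
In (EC.7), let $A=A_1\cup A_2$ with $A_a\subset\mathcal M_a$, $|A_a|=k_a$ and $j\in A_1$. The sum of unit vectors there equals
$$(k_1+2,\ k_2)+\delta\Big(\sum_{i\in A_2}3^i,\ \ 3^j+\sum_{i\in A_1}3^i\Big)+O(\delta^2). \tag{EC.8}$$
Ternary expansions are unique. For fixed $(k_1,k_2)$, the coefficients of $\delta$ therefore form a Cartesian product with sides of cardinality $\binom{m_2}{k_2}$ and $k_1\binom{m_1}{k_1}$.

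Let $\mathcal K_a$ consist of the $\lfloor\sqrt M\rfloor$ consecutive integers starting at $\lceil m_a/2\rceil$. By Stirling's formula, $\binom{m_a}{k}=\Omega(2^{m_a}/\sqrt M)$ uniformly for $k\in\mathcal K_a$. Also $2^{m_1}=\Theta(2^{M/2}/\sqrt M)$ and $2^{m_2}=\Theta(2^{M/2}\sqrt M)$. So there is an integer $D=\Theta(2^{M/2})$ such that both sides have at least $2D$ points whenever $k_a\in\mathcal K_a$. The implied constants are absolute.

Fix such a pair $(k_1,k_2)$, and write the vectors (EC.8) as $(k_1+2,k_2)+\delta\xi_i(\delta)$. A polynomial of total degree at most $2D-2$ is determined by its values on the limiting Cartesian product. This full-rank property persists for small $\delta$.

Hence, for each multi-index $\sigma$ with $|\sigma|\le2D-2$, there are coefficients $c_i(\delta)$, bounded as $\delta\to0$, such that
$$\sum_ic_i(\delta)\,\xi_i(\delta)^\gamma=\sigma!\,\mathbf 1\{\gamma=\sigma\}\qquad(|\gamma|\le2D-2).$$
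Taylor expansion gives
$$(\beta\delta)^{-|\sigma|}\sum_ic_i(\delta)\,e^{\beta\delta\,\xi_i(\delta)\cdot x}\longrightarrow x^\sigma .$$

Define two spaces of functions of one variable:
$$E_1=\operatorname{span}\{t^ie^{\beta(k+2)t}:0\le i<D,\ k\in\mathcal K_1\},\qquad E_2=\operatorname{span}\{t^ie^{\beta kt}:0\le i<D,\ k\in\mathcal K_2\}.$$
Each has dimension $n=D\lfloor\sqrt M\rfloor=\Theta(\sqrt N)$. Given $\eta>0$, choose $\delta$ and then $\varepsilon$ sufficiently small. We obtain a layout outside $\mathcal P$ and a linear map $\Lambda:E_1\otimes E_2\to V(s)$ with
$$\|\Lambda f-f\|_{C^{2n}(\mathcal P)}<\eta\|f\|_\infty\qquad(f\ne0). \tag{EC.9}$$
By continuity, such a map exists for all nearby layouts. We show that a sufficiently small $\eta$ gives both properties.

*Step 3: demands on grids.* The exponents defining $E_a$ are real. By Rolle's theorem, a nonzero element of $E_a$ has at most $n-1$ real zeros, counted with multiplicity. For any nodes $t_1,\dots,t_n\in[0,1]$, possibly repeated, the divided differences $[t_1,\dots,t_i]$, $i\le n$, therefore form a basis of the dual of $E_a$.

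Choose nodes in each of the two variables. The $n^2$ tensor products of these divided differences give an invertible map from $E_1\otimes E_2$ to $\mathbb R^{n^2}$. This map depends continuously on nodes ranging over a compact set, so its inverse is uniformly bounded.

Divided differences are bounded by the $C^{2n}$ norm. By (EC.9), for small $\eta$ the map stays invertible after composition with $\Lambda$, for all choices of nodes at once. Thus $V(s)$ interpolates arbitrary values on every $n$-grid.

The union of two $(n/2)$-grids lies in an $n$-grid. Two demands supported on such grids and having equal booking rates must therefore coincide. This proves property 2.

*Step 4: arbitrary demands.* Fix $t\in[0,1]$ and a real $y$ with $|y|\le n/10$. Interpolate $\zeta\mapsto e^{\zeta t}$ at the $n$ exponents of $E_a$, counted with multiplicity, and evaluate the interpolant at $\zeta=\mathrm iy$. As a function of $t$, the result belongs to the complexification of $E_a$.

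The exponents lie in $[0,\beta M]$. The Hermite–Genocchi formula bounds the interpolation error by
$$\frac{(|y|+\beta M)^n\,e^{\beta M}}{n!}\le e^{\beta M}\Big(\frac e{10}+\frac{e\beta M}{n}\Big)^n\le2^{-n}$$
for $M\ge M_0(\beta)$. Take products and apply (EC.9) with small $\eta$. Then each function $e^{\mathrm ik\cdot x}$ with $\|k\|_\infty\le n/10$ is uniformly within $\rho=4\cdot2^{-n}$ of the complexification of $V(s)$.

Let $\Phi(\mu)=\Phi(\nu)$, with total masses $\lambda\ge\lambda'$. At these frequencies, the Fourier transforms of $\mu$ and $\nu$ differ by at most $2\rho\lambda$. The frequency $k=0$ gives $\lambda-\lambda'\le2\rho\lambda$. The transforms of $\bar\mu$ and $\bar\nu$ therefore differ by at most $4\rho$.

Embed $\mathcal P$ isometrically in the torus $\mathbb R^2/(2\pi\mathbb Z)^2$. Let $F$ be a product of Jackson kernels: a probability density that is a trigonometric polynomial of degree at most $n/10$ in each variable and has second moment $O(n^{-2})$. Convolution with $F$ moves any probability measure by $O(1/n)$ in $W_2$.

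The measures $\bar\mu*F$ and $\bar\nu*F$ differ by $O(n^2\rho)$ in total variation, and hence by $O(n\sqrt\rho)$ in $W_2$. By the triangle inequality,
$$W_2(\bar\mu,\bar\nu)=O(1/n+n2^{-n/2})=O(N^{-1/2}).$$
This proves property 1. ∎

**Proof of Corollary 1.** Any $N+1$ points carry a nonzero signed measure that annihilates $p$. Since $p$ is positive, both of its parts are nonzero, so each has at most $N$ atoms. Distinguishing all demands with at most $L$ locations thus requires $M2^{M-1}>L$, which gives the lower bound.

Conversely, any $L$ points lie in an $L$-grid. For $M=\lfloor2\log_2L\rfloor$ and large $L$, we have $c\sqrt{M2^{M-1}}\ge L$. Theorem 2(b) gives the upper bound. ∎

### A.3. Proof of Theorem 3

Partition $\mathcal P$ into $h^{-2}>M$ squares of side $h$. One of them has no station in its interior. Let $x_0$ be its center, so that $\rho_j=\|x_0-s_j\|\ge h/2$ for all $j$. Let $e_1=(1,0)$.

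For complex $\zeta$ with $|\zeta|\le h/8$, the distance from $x_0+\zeta e_1$ to $s_j$ continues holomorphically as $\rho_j\sqrt{1+y_j}$, where
$$y_j=\frac{2\zeta\,e_1\cdot(x_0-s_j)+\zeta^2}{\rho_j^2},\qquad |y_j|\le\frac{9|\zeta|}{4\rho_j}\le\frac9{16}.$$
Since $|\sqrt{1+y_j}-1|\le|y_j|$, this continuation differs from $\rho_j$ by at most $9h/32$. As $\beta h\le1$, we get $\operatorname{Re}v_j\ge|v_j|/2$.

For any pattern $b$, let $f_b(\zeta)$ be the continued vector of choice probabilities, including the probability of leaving. Then
$$\|f_b(\zeta)\|_1=\frac{1+\sum_jb_j|v_j|}{|1+\sum_jb_jv_j|}\le2 .$$
By Cauchy's estimate, the term of degree $i$ in its Taylor series has $\ell_1$ norm at most $2\cdot2^{-i}$ on $|\zeta|\le h/16$. The remainder after degree $2L-2$ therefore has norm at most $8\cdot4^{-L}$.

For $i=0,\dots,2L-1$, place mass $\binom{2L-1}{i}2^{2-2L}$ at the point
$$x_0+\frac{ih}{16(2L-1)}\,e_1 .$$
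Let $\mu$ consist of the even-indexed masses and $\nu$ of the odd-indexed masses. Both are probability measures with $L$ atoms. Their supports are at least $h/(32L)$ apart, so $W_1(\mu,\nu)\ge h/(32L)$.

The difference $\mu-\nu$ is a multiple of a finite difference of order $2L-1$. It annihilates polynomials of degree at most $2L-2$. Under every pattern, the choice distributions induced by $\mu$ and $\nu$ thus differ by at most $8\cdot4^{-L}$ in total variation.

Couple the two systems using the same arrival times and the same outside randomness. While their booking histories agree, their patterns agree. The next rider's choices can then be coupled to differ with probability at most $8\cdot4^{-L}$. The expected number of arrivals is $T$, so the data differ with probability at most $8T4^{-L}$.

Finally, take $L=\lceil\log_4(16T)\rceil$, which makes this probability at most $1/2$. Whenever the data agree, the estimates agree, and the triangle inequality gives
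$$\mathbb E_\mu W_1(\hat\mu,\mu)+\mathbb E_\nu W_1(\hat\mu,\nu)\ge\tfrac12W_1(\mu,\nu)\ge\frac h{64L}.$$
One of the two terms is at least $h/(128L)$. ∎
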